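\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Generic complexity of detecting positive eigenvectors]{On the generic complexity of detecting positive eigenvectors of nonlinear cone maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lemmens and White showed that the test of Lemmens, Lins and Nussbaum needs at least $\binom{n}{\lceil n/2\rceil}$ vectors to detect a positive eigenvector of an order-preserving homogeneous map $f$ on $\R^n_{>0}$. We prove that for every such $f$ and almost every positive diagonal matrix $D$, if $Df$ has a positive eigenvector, then the values of $Df$ at three vectors certify this. We give an algorithm that decides, for almost every $D$, whether $Df$ has a positive eigenvector, using values of the map and of its extensions to the boundary. If the logarithms of the diagonal entries of $D$ are independent with bounded densities, then with high probability the number of evaluations is polynomial in $n$ and in the logarithms of the density bound and of a size parameter of $Df$. Finally, for $1\leq k<n$ we show that $\binom{k+1}{\lceil (k+1)/2\rceil}+1$ vectors suffice to certify a nonempty bounded set of eigenvectors, for all $D$ outside a set of Hausdorff codimension at least $k$. This number is optimal to within one.
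\end{abstract}

\maketitle

\section{Introduction}
By the Perron-Frobenius theorem an irreducible nonnegative matrix has a positive eigenvector, and irreducibility is easy to check. One would like to have a comparable test for nonlinear maps $f\colon\R^n_{>0}\to\R^n_{>0}$ that are {\em order-preserving}, so that $x\leq y$ coordinatewise implies $f(x)\leq f(y)$, and {\em homogeneous}, so that $f(tx)=tf(x)$ for $t>0$. These maps include many population models and, in logarithmic coordinates, the dynamic programming operators of zero-sum stochastic games with $n$ states. We refer to \cite{LN} for the general theory.

Sufficient conditions for the existence of an eigenvector in $\R^n_{>0}$ can be found in \cite{AGH2,GG,Nu}. Lemmens, Lins and Nussbaum \cite{LLN} characterised the maps whose set of positive eigenvectors is nonempty and bounded in Hilbert's metric, and Lins \cite{Li} recast their criterion in terms of Collatz-Wielandt numbers. Both versions consist of $2^n-2$ inequalities. Lemmens and White \cite{LW} proved that the resulting algorithm of \cite{LLN} has to evaluate $f$ at least $\binom{n}{\lceil n/2\rceil}$ times, whatever the map. They pointed out two open problems: to generate the test vectors efficiently, and to recognise when the set of eigenvectors is empty or unbounded. Fast methods for approximate fixed points, such as those in \cite{CLY,Fe}, do not by themselves solve these problems. Indeed, $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ has arbitrarily good approximate eigenvectors in $\R^2_{>0}$, but no exact one.

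The purpose of this paper is to solve both problems for generic scalings of an arbitrary map. We fix $f$ and consider the maps $Df$, where $D$ is a positive diagonal matrix. In a game this amounts to adding a payoff that depends only on the state. We show that, for all $D$ outside a closed null set, $Df$ has a positive eigenvector if and only if {\em three} test vectors prove that it does, and that the set of eigenvectors is then bounded. For the same $D$ an algorithm decides whether an eigenvector exists, provided it may also evaluate the map on the boundary. For random $D$ with independent entries, whose logarithms have bounded densities, it uses with high probability a number of evaluations that is polynomial in $n$ and in the logarithms of the density bound and of the size of $Df$ (defined in Section 3).

An exceptional set cannot be avoided, as there are maps for which no method can certify a nonempty bounded set of eigenvectors with fewer than $\binom{n}{\lceil n/2\rceil}$ values in $\R^n_{>0}$. We also determine what happens between these two extremes. The number of vectors needed outside a set of scalings of codimension $k$ is, to within one, the Lemmens-White number with $k+1$ in place of $n$.

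Generic scalings have been used before to study uniqueness. Assuming that every $Df$ has a positive eigenvector, Hochart \cite{Ho} showed that it is unique for a residual set of $D$, and Akian, Gaubert and Hochart \cite{AGH1} showed that for finite games with perfect information the exceptions lie in finitely many hyperplanes. Our probabilistic results are a smoothed analysis in the sense of Spielman and Teng \cite{ST}, in the bounded density model of Beier and V\"ocking \cite{BV}. For deterministic mean-payoff games, smoothed polynomial algorithms are due to Loff and Skomra \cite{LS1,LS2} and to Asadi, Chatterjee and Luo \cite{ACL}. Those papers work with the finite set of policies of the game. Here $f$ is only assumed to be order-preserving and homogeneous.

\section{Preliminaries}
Throughout, $n\geq 2$, $[n]:=\{1,\ldots,n\}$ and $\one:=(1,\ldots,1)$. For $x\in\R^n$, $t\in\R$ and $J\subseteq[n]$ we abbreviate $x+t\one$ to $x+t$, and we write $\max_J x$ and $\min_J x$ for the largest and smallest $x_j$ with $j\in J$. The subscript is omitted if $J=[n]$.

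It is convenient to use logarithmic coordinates. The map $F:=\mathrm{Log}\circ f\circ\mathrm{Exp}$ on $\R^n$ is {\em topical}, that is, it is order-preserving and $F(x+t)=F(x)+t$ for all $t\in\R$. Such maps are nonexpansive in the sup-norm. We put
\[
\Delta(x):=F(x)-x\qquad\mbox{and}\qquad \E(F):=\{u\in\R^n\colon \Delta(u)=\lambda\one\mbox{ for some }\lambda\in\R\}.
\]
The elements of $\E(F)$ are the {\em eigenvectors} of $F$. They correspond to the positive eigenvectors of $f$. Hilbert's metric corresponds to the seminorm $\|x\|_{\mathrm v}:=\max x-\min x$, and boundedness of $\E(F)$ always refers to this seminorm. If $D=\mathrm{diag}(e^{p_1},\ldots,e^{p_n})$, then $Df$ corresponds to
\[
F_p:=F+p,\qquad\mbox{with}\qquad \Delta_p:=\Delta+p.
\]
In this notation \cite[Theorem 5.1]{LLN} reads as follows.

\begin{theorem}[Lemmens, Lins, Nussbaum]\label{thm:LLN}
Let $F$ be topical. The set $\E(F)$ is nonempty and bounded if and only if for each nonempty proper $J\subset[n]$ there is $x^J\in\R^n$ with
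\begin{equation}\label{eq:LLN}
\max_J\Delta(x^J)<\min_{J^c}\Delta(x^J).
\end{equation}
\end{theorem}

A topical map extends continuously to $[-\infty,\infty)^n$ and to $(-\infty,\infty]^n$, and the extensions are order-preserving and commute with adding constants, see \cite[Theorem 2.4]{Li}. For a vector $w$ in either set, $\supp w$ denotes the set of its finite coordinates, and $\Delta(w)_j$ is defined for $j\in\supp w$. We will often use the following comparison principle, which is immediate from the definition of a topical map:
\begin{equation}\label{eq:comp}
\mbox{if $x\leq y+t$ and $x_j=y_j+t\in\R$, then $\Delta(x)_j\leq\Delta(y)_j$.}
\end{equation}
It also holds for the extensions. (If $x$ has a coordinate $-\infty$ and $y$ has a coordinate $\infty$, insert a finite vector between $x$ and $y+t$.)

By applying (\ref{eq:comp}) at a coordinate where $x-y$ is largest, we get $\min\Delta(x)\leq\max\Delta(y)$ for all $x,y\in\R^n$. So the {\em Collatz-Wielandt numbers}
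\[
\lambda^-(F):=\sup_{x\in\R^n}\min\Delta(x)\qquad\mbox{and}\qquad\lambda^+(F):=\inf_{x\in\R^n}\max\Delta(x)
\]
are finite and $\lambda^-(F)\leq\lambda^+(F)$. If $F$ has an eigenvector, then both are equal to its eigenvalue. In the same way, if $w\in[-\infty,\infty)^n$ and $w'\in(-\infty,\infty]^n$ have nonempty supports, then
\begin{equation}\label{eq:bdry}
\min_{\supp w}\Delta(w)\leq\lambda^+(F)\qquad\mbox{and}\qquad\max_{\supp w'}\Delta(w')\geq\lambda^-(F).
\end{equation}
Moreover, one can always choose such $w$ and $w'$ with
\begin{equation}\label{eq:extremal}
F(w)=w+\lambda^+(F)\qquad\mbox{and}\qquad F(w')=w'+\lambda^-(F),
\end{equation}
see \cite[Corollary 5.4.2 and Theorem 5.6.1]{LN} and \cite[Corollary 2.7]{Li}.

The map $x\mapsto-F(-x)$ is also topical. We say that a statement follows {\em by duality} if it is obtained by applying an earlier one to this map.

\section{Connection with pivot coordinates}
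To measure the cost of detection without reference to a particular algorithm, we call a finite set $X\subset\R^n$ a {\em certificate} for $F$ if $\E(G)$ is nonempty and bounded for every topical map $G$ that agrees with $F$ on $X$. Let $c(F)$ be the least size of a certificate, with $c(F)=\infty$ if there is none. By Theorem \ref{thm:LLN}, $c(F)$ is finite if and only if $\E(F)$ is nonempty and bounded. Any correct method that establishes this property from values of $F$ on $\R^n$ has to use at least $c(F)$ of them.

The lower bound in \cite{LW} depends on the two sides of (\ref{eq:LLN}) being evaluated at the same vector. This is not necessary, as the next lemma shows. It is essentially contained in \cite[Lemma 3.3]{Li}.

\begin{lemma}\label{lem:splice}
A finite set $X\subset\R^n$ is a certificate for $F$ if for each nonempty proper $J\subset[n]$ there are $y,z\in X$ with
\begin{equation}\label{eq:two}
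\max_J\Delta(y)<\min_{J^c}\Delta(z).
\end{equation}
\end{lemma}
\begin{proof}
Take $t$ with $z\leq y+t$, and let $x^J$ agree with $y+t$ on $J$ and with $z$ on $J^c$. By (\ref{eq:comp}) we have $\Delta(x^J)\leq\Delta(y)$ on $J$ and $\Delta(x^J)\geq\Delta(z)$ on $J^c$. So (\ref{eq:LLN}) holds. The same argument applies to every topical map that agrees with $F$ on $X$.
\end{proof}

We say that $i\in[n]$ is a {\em pivot} of $F$ if there are $x^-,x^+,y,z\in\R^n$ such that
\begin{equation}\label{eq:pivot}
\max_{j\neq i}\Delta(y)_j<\min\Delta(x^-)\qquad\mbox{and}\qquad\max\Delta(x^+)<\min_{j\neq i}\Delta(z)_j.
\end{equation}
In that case the pair $y,x^-$ satisfies (\ref{eq:two}) for all $J$ with $i\notin J$, and the pair $x^+,z$ does so for all $J$ with $i\in J$. So the four vectors form a certificate, and the proof of Lemma \ref{lem:splice} gives a formula for each of the $2^n-2$ test vectors in Theorem \ref{thm:LLN}. In particular, $F$ has an eigenvector $u$. Its eigenvalue lies between $\min\Delta(x^-)$ and $\max\Delta(x^+)$, so (\ref{eq:pivot}) remains true with $x^-=x^+=u$. Thus $c(F)\leq3$ whenever $F$ has a pivot.

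Our first result says that this sufficient condition is generically necessary. We write $\mathcal H^d$ for the $d$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:three}
For each topical map $F$ on $\R^n$ there is a closed set $Z\subset\R^n$ of locally finite $\mathcal H^{n-1}$-measure such that the following are equivalent for all $p\notin Z$:
\begin{enumerate}[(i)]
\item $\lambda^-(F_p)=\lambda^+(F_p)$,
\item $F_p$ has a pivot,
\item $c(F_p)\leq 3$,
\item $F_p$ has an eigenvector.
\end{enumerate}
For $p$ outside a set of $\sigma$-finite $\mathcal H^{n-1}$-measure, $F_p$ has at most one eigenvector up to an additive constant. If $n\geq3$, there is a topical map $F$ with $c(F_p)\geq3$ for all $p$.
\end{theorem}

A pivot can be looked for by running the power method with one coordinate pinned down.

\begin{algorithm}\label{alg:power}
Let $F$ be topical and let $N\geq1$ be an integer.
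\begin{description}
\item[Step 1] Compute $\alpha:=\frac1N\min F^N(0)$ and $\beta:=\frac1N\max F^N(0)$.
\item[Step 2] For each $i\in[n]$ start from $y^0=z^0=0$ and compute, for $t=1,\ldots,N$,
\[
y^t_i:=t(\alpha-1),\quad z^t_i:=t(\beta+1),\quad y^t_j:=F(y^{t-1})_j,\quad z^t_j:=F(z^{t-1})_j\quad(j\neq i).
\]
Accept if $\max y^N<N\alpha$ and $\min z^N>N\beta$ for some $i$.
\end{description}
\end{algorithm}

This takes $(2n+1)N$ evaluations and $O(n^2N)$ further arithmetic operations. We call a random vector $p\in\R^n$ {\em $\phi$-bounded} if its coordinates are independent and have densities bounded by $\phi$. For example, independent Gaussians with arbitrary means and standard deviation $\sigma$ are $(1/\sigma)$-bounded.

\begin{theorem}\label{thm:power}
If Algorithm \ref{alg:power} accepts a topical map, then the map has a pivot. If $F$ is topical, $p$ is $\phi$-bounded and $N>2R>0$, then the probability that $F_p$ has an eigenvector $u$ with $\|u\|_{\mathrm v}\leq R$, but is not accepted, is at most $8n\phi R/N$.
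\end{theorem}

The absence of eigenvectors can never be deduced from the values of $F$ on a finite set $X\subset\R^n$. Indeed, for large $C$ the topical map given by $G(x)_j:=\max\{F(x)_j,\max x-C\}$ agrees with $F$ on $X$. Its range is bounded under $\|\cdot\|_{\mathrm v}$, so it has an eigenvector by Brouwer's theorem. For the decision problem we therefore also allow evaluations of the two extensions of $F$. All evaluations and arithmetic are taken to be exact.

We say that $F$ has {\em size at most $R$} if $\|F(0)\|_{\mathrm v}\leq R$ and one of the following holds:
\begin{itemize}
\item $F$ has an eigenvector $u$ with $\|u\|_{\mathrm v}\leq R$;
\item $\E(F)=\emptyset$, and $w,w'$ in (\ref{eq:extremal}) can be chosen with all finite coordinates in $[0,R]$.
\end{itemize}
Every topical map has finite size. In the next result the dependence on $R$ and $\phi$ is only logarithmic.

\begin{theorem}\label{thm:decide}
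There is a deterministic algorithm that evaluates a topical map and its two extensions and, if it halts, reports correctly whether the map has an eigenvector. A positive answer comes with vectors satisfying (\ref{eq:pivot}). For each topical map $F$ on $\R^n$ the following hold.
\begin{enumerate}[(a)]
\item The algorithm halts on $F_p$ for all $p$ outside the set $Z$ of Theorem \ref{thm:three}.
\item Let $p$ be $\phi$-bounded, $R\geq2$ and $0<\delta<1$. Outside an event of probability at most $\delta$, if $F_p$ has size at most $R$, then the algorithm halts on $F_p$ after
\[
O\bigl(n^2\log^2(R+n\phi/\delta)\bigr)
\]
evaluations. The algorithm is not given $p$, $\phi$, $R$ or $\delta$.
\end{enumerate}
\end{theorem}

Our last result describes the exceptional scalings. For $k\geq1$ let
\[
s_k:=\binom{k+1}{\lceil(k+1)/2\rceil}.
\]

\begin{theorem}\label{thm:codim}
Let $1\leq k\leq n-1$. For each topical map $F$ on $\R^n$ the set
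\[
\{p\in\R^n\colon s_k+1<c(F_p)<\infty\}
\]
has $\sigma$-finite $\mathcal H^{n-k}$-measure. On the other hand, there is a topical map $F$ such that $s_k\leq c(F_p)<\infty$ for all $p$ in a subspace of dimension $n-k+1$.
\end{theorem}

For $k=1$ we recover the number $s_1+1=3$. At the other end, $s_{n-1}$ is the bound of Lemmens and White. The cases $k=n-2$ and $k=n-1$ show that, for $n\geq4$, the $p$ with $s_{n-1}\leq c(F_p)<\infty$ form a set of Hausdorff dimension at most two, and that dimension two occurs.

\section{Proof of Theorem \ref{thm:three}}
The main tool is an isolation lemma in the spirit of \cite{MVV} and \cite{BV}. Counting the breakpoints of the eigenvalue along a line is of no use here, since there can be exponentially many even for deterministic games \cite{LS1}. We use instead that the partial derivatives of the eigenvalue sum to one. The resulting estimate is akin to the projection inequality for antichains in \cite{EMPR}.

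\begin{lemma}\label{lem:iso}
Let $\rho\colon\R^n\to\R$ be order-preserving, with $\rho(p+t)=\rho(p)+t$ for all $p$ and $t$. Let $A\subseteq\R^n$ be a Borel set such that, for each line $L$ parallel to a coordinate axis, $\rho(A\cap L)$ is contained in a Borel set of Lebesgue measure at most $\ell$. If $p$ is $\phi$-bounded, then
\[
\Prob(p\in A)\leq n\phi\ell.
\]
\end{lemma}
\begin{proof}
The function $\rho$ is $1$-Lipschitz in the sup-norm, so it is differentiable almost everywhere. Where it is differentiable, $\partial_i\rho\geq0$ and $\sum_i\partial_i\rho=1$. As $p$ has a density,
\[
\Prob(p\in A)=\sum_{i=1}^n\mathbb E\bigl[1_A(p)\,\partial_i\rho(p)\bigr].
\]
In the $i$-th term fix all coordinates except $p_i$. This determines a line $L$, on which $\rho$ is a nondecreasing Lipschitz function $g$ of $p_i$. Let $C\supseteq\rho(A\cap L)$ be a Borel set of measure at most $\ell$. By the substitution rule, the integral with respect to the law of $p_i$ is at most
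\[
\phi\int_\R 1_C(g(s))\,g'(s)\,ds\leq\phi\ell.
\]
The result now follows from Fubini's theorem.
\end{proof}

From now on $F$ is a fixed topical map and $\rho(p):=\lambda^+(F_p)$. This function has the properties required in Lemma \ref{lem:iso}. For nonempty $K\subseteq\R^n$ and $i\in[n]$ let
\[
a_i^K(p):=\inf_{y\in K}\max_{j\neq i}\Delta_p(y)_j\qquad\mbox{and}\qquad b_i^K(p):=\sup_{z\in K}\min_{j\neq i}\Delta_p(z)_j.
\]
Each of these functions is either identically infinite or $1$-Lipschitz in the sup-norm, and it does not depend on $p_i$. For $\eta\geq0$ consider the closed set
\[
Z^K(\eta):=\bigcap_{i=1}^n\bigl\{p\in\R^n\colon |\rho(p)-a^K_i(p)|\leq\eta\mbox{ or }|\rho(p)-b^K_i(p)|\leq\eta\bigr\}.
\]
The superscript is dropped if $K=\R^n$.

\begin{corollary}\label{cor:margin}
Let $K\subseteq\R^n$ be nonempty and $\eta\geq0$.
\begin{enumerate}[(a)]
\item If $p$ is $\phi$-bounded, then $\Prob(p\in Z^K(\eta))\leq4n\phi\eta$.
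\item The set $Z^K(0)$ has locally finite $\mathcal H^{n-1}$-measure.
\item If $p\notin Z^K(\eta)$ and $F_p$ has an eigenvector in $K$ with eigenvalue $\lambda$, then there is an $i$ with $a_i^K(p)<\lambda-\eta$ and $b_i^K(p)>\lambda+\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
On a line $L$ in direction $i$ the functions $a_i^K$ and $b_i^K$ are constant. Hence $\rho(Z^K(\eta)\cap L)$ is covered by two intervals of length $2\eta$, and Lemma \ref{lem:iso} gives (a).

For (b) divide a unit cube into $m^n$ cells of side $1/m$. A cell that meets $Z^K(0)$ is contained in $Z^K(2/m)$. By (a), applied to the uniform distribution on the cube, there are at most $8nm^{n-1}$ such cells. Now let $m\to\infty$.

In (c) the eigenvector shows that $a_i^K(p)\leq\lambda=\rho(p)\leq b_i^K(p)$ for all $i$. So the claim follows from the definition of $Z^K(\eta)$.
\end{proof}

For the lower bounds we need a converse of Lemma \ref{lem:splice} for a special class of maps.

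\begin{lemma}\label{lem:converse}
Let $F$ be a topical map of the form $F(x)=\psi(x)\one$ with $\psi\colon\R^n\to\R$, and let $X$ be a certificate for $F_p$. Then for each nonempty proper $J\subset[n]$ there are $y,z\in X$ with $\max_J\Delta_p(y)<\min_{J^c}\Delta_p(z)$.
\end{lemma}
\begin{proof}
If this fails for $J$, there is $\mu\in\R$ with $\min_{J^c}\Delta_p(x)\leq\mu\leq\max_J\Delta_p(x)$ for all $x\in X$. Equivalently,
\[
\mu+\min_J(x-p)\leq\psi(x)\leq\mu+\max_{J^c}(x-p)\qquad\mbox{for all }x\in X.
\]
Hence $F_p$ agrees on $X$ with the topical map
\[
G(x)_j:=\begin{cases}
p_j+\max\{\psi(x),\,\mu+\min_J(x-p)\}&\mbox{if }j\in J,\\
p_j+\min\{\psi(x),\,\mu+\max_{J^c}(x-p)\}&\mbox{if }j\in J^c.
\end{cases}
\]
For every $x\in\R^n$ we have $\max_J(G(x)-x)\geq\mu\geq\min_{J^c}(G(x)-x)$. By Theorem \ref{thm:LLN} the set $\E(G)$ is empty or unbounded, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
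Let $Z:=Z(0)$. We saw in Section 3 that (ii) implies (iii), and clearly (iii) implies (iv) and (iv) implies (i). Suppose that $p\notin Z$ and that (i) holds. For every $i$ we have
\[
a_i(p)\leq\lambda^+(F_p)=\rho(p)=\lambda^-(F_p)\leq b_i(p).
\]
As $p\notin Z$, both inequalities are strict for some $i$. Thus $a_i(p)<\lambda^-(F_p)$ and $\lambda^+(F_p)<b_i(p)$, which says that $i$ is a pivot of $F_p$.

To prove uniqueness, suppose that $p\notin Z^K(0)$ for every axis-parallel cube $K$ with rational vertices. Let $u$ and $u'$ be eigenvectors of $F_p$, with eigenvalue $\lambda$, and let $K\ni u$ be such a cube of side at most $\varepsilon$. By Corollary \ref{cor:margin}(c) there are $i\in[n]$ and $y,z\in K$ with $\Delta_p(y)_j<\lambda<\Delta_p(z)_j$ for all $j\neq i$. It follows from (\ref{eq:comp}) that $u'-y$ and $z-u'$ can attain their maxima only at $i$. Therefore
\[
z_j-z_i\leq u'_j-u'_i\leq y_j-y_i\qquad\mbox{for all }j.
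\]
Both bounds are within $2\varepsilon$ of $u_j-u_i$, so $\|u'-u\|_{\mathrm v}\leq4\varepsilon$. As $\varepsilon$ is arbitrary, $u'-u$ is constant.

Finally, let $n\geq3$ and $F(x):=(\frac1n\sum_jx_j)\one$. Suppose that $\{x^1,x^2\}$ is a certificate for $F_p$, where $x^1=x^2$ is allowed. The vectors $d^r:=\Delta_p(x^r)-\frac1n\sum_jp_j$ have coordinate sum zero. Lemma \ref{lem:converse} with $J=\{j\}$ gives
\begin{equation}\label{eq:single}
\min\{d^1_j,d^2_j\}<\max\Bigl\{\min_{l\neq j}d^1_l,\ \min_{l\neq j}d^2_l\Bigr\}\qquad\mbox{for all }j,
\end{equation}
and with $J=[n]\setminus\{j\}$ it gives the same inequalities for $-d^1$ and $-d^2$. Let $m_r\leq0$ be the minimum of $d^r$, attained at $j_r$, and assume that $m_2\leq m_1$. For $j\notin\{j_1,j_2\}$ the right side of (\ref{eq:single}) is $m_1$, so $d^2_j<m_1$. As such a $j$ exists, we also have $d^2_{j_2}<m_1$. Thus $d^2_j<m_1\leq0$ for all $j\neq j_1$, and
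\[
d^2_{j_1}>-(n-1)m_1\geq\max d^1.
\]
So $\min(-d^2)<\min(-d^1)$, and the same argument shows that $-d^2$ also has $n-1$ negative coordinates. This is impossible for $n\geq3$.
\end{proof}

\section{Proof of Theorems \ref{thm:power} and \ref{thm:decide}}
To analyse Algorithm \ref{alg:power} we turn an orbit into a single test vector by taking a coordinatewise minimum. This is a standard device, see \cite{GG}.

\begin{lemma}\label{lem:orbit}
Let $I\subseteq[n]$, and let $y^0=0,y^1,\ldots,y^N\in\R^n$ satisfy $y^t=F(y^{t-1})$ on $I$ for $1\leq t\leq N$. Then there is $y\in\R^n$ with $\Delta(y)\leq\frac1N\max y^N$ on $I$.
\end{lemma}
\begin{proof}
Put $\gamma:=\frac1N\max y^N$ and $y_j:=\min_{0\leq t<N}(y^t_j-t\gamma)$ for $j\in[n]$. Since $y^N_j-N\gamma\leq0=y^0_j$, we get for $j\in I$ that
\[
F(y)_j\leq\min_{0\leq t<N}(y^{t+1}_j-t\gamma)=\gamma+\min_{1\leq t\leq N}(y^t_j-t\gamma)\leq\gamma+y_j.\qedhere
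\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Lemma \ref{lem:orbit} and its dual, with $I=[n]$, give vectors $x^+$ and $x^-$ with $\max\Delta(x^+)\leq\beta$ and $\min\Delta(x^-)\geq\alpha$. If the algorithm accepts at $i$, then with $I=[n]\setminus\{i\}$ they give $y$ and $z$ with $\Delta(y)<\alpha$ and $\Delta(z)>\beta$ on $I$. So (\ref{eq:pivot}) holds.

Now let $K:=[0,R]^n$ and $\eta:=2R/N<1$. By Corollary \ref{cor:margin}(a) it suffices to show that $F_p$ is accepted if $p\notin Z^K(\eta)$ and $F_p$ has an eigenvector $u\in K$. Let $\lambda$ be its eigenvalue. By the first paragraph $\alpha\leq\lambda\leq\beta$. Applying $F_p^N$ to $u-R\leq0\leq u$ gives
\[
N\lambda-R\leq N\alpha\qquad\mbox{and}\qquad N\beta\leq N\lambda+R.
\]
Take $i$ as in Corollary \ref{cor:margin}(c). There are $\gamma\in(\lambda-1,\lambda-\eta)$ and $y^*\in K$ with $\Delta_p(y^*)_j\leq\gamma$ for $j\neq i$. As $\alpha-1\leq\gamma$, induction on $t$ shows that $y^t\leq y^*+t\gamma$. Hence
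\[
\max y^N\leq R+N\gamma<N\lambda-R\leq N\alpha.
\]
By duality $\min z^N>N\beta$ for the same $i$, and the algorithm accepts.
\end{proof}

For the decision problem we need to know that the Collatz-Wielandt numbers are unlikely to be close without being equal.

\begin{lemma}\label{lem:gap}
If $p$ is $\phi$-bounded and $\eta>0$, then
\[
\Prob\bigl(0<\lambda^+(F_p)-\lambda^-(F_p)\leq\eta\bigr)\leq n\phi\eta.
\]
\end{lemma}
\begin{proof}
Fix $p$ in this event, which is a Borel set, and let $w,w'$ satisfy (\ref{eq:extremal}) for $F_p$. Their supports are disjoint. Otherwise (\ref{eq:comp}), applied where $w-w'$ is largest on the common support, would give $\lambda^+(F_p)\leq\lambda^-(F_p)$.

Let $i\notin\supp w$ and $y\in\R^n$. Then $w-y$ is largest at some $j\neq i$, and there $\Delta_p(y)_j\geq\lambda^+(F_p)$ by (\ref{eq:comp}). As $a_i(p)\leq\lambda^+(F_p)$ always holds, we get $a_i(p)=\lambda^+(F_p)$. By duality $b_i(p)=\lambda^-(F_p)$ if $i\notin\supp w'$. Thus for every $i$,
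\[
\rho(p)\in\{a_i(p)\}\cup[b_i(p),b_i(p)+\eta].
\]
The set on the right does not depend on $p_i$, so Lemma \ref{lem:iso} applies with $\ell=\eta$.
\end{proof}

We will find the test vectors as approximate fixed points of auxiliary maps, using the following result from the journal version of \cite{CLY}.

\begin{theorem}[Chen, Li, Yannakakis]\label{thm:CLY}
There is a deterministic algorithm which, given $0<\varepsilon\leq1/2$ and a sup-norm nonexpansive map $H\colon[0,1]^d\to[0,1]^d$, finds $y$ with $\|H(y)-y\|_\infty\leq\varepsilon$ using $O(d\log(1/\varepsilon))$ evaluations of $H$.
\end{theorem}

Let $\ell\geq1$ be an integer, and put $B:=2^\ell$ and $\varepsilon:=2^{-\ell}$. Let $I\subseteq[n]$ be nonempty, $\omega\in\{0,\infty\}$ and $\mu\in\R$. We regard $y\in[0,2B]^I$ as a vector with $n$ coordinates by setting $y_j:=\omega$ for $j\notin I$. Then
\begin{equation}\label{eq:H}
H(y)_j:=\min\bigl\{2B,\max\{0,F(y)_j-\mu\}\bigr\}\qquad(j\in I)
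\end{equation}
defines a sup-norm nonexpansive map from $[0,2B]^I$ into itself.

\begin{lemma}\label{lem:clip}
Suppose that $y\in[0,2B]^I$ and $\|H(y)-y\|_\infty\leq\varepsilon$.
\begin{enumerate}[(a)]
\item If $j\in I$ and $y_j\leq B+\varepsilon$, then $\Delta(y)_j\leq\mu+\varepsilon$.
\item If $y^*\in[0,\infty]^n$ satisfies $y^*\geq\omega$ on $I^c$ and $\Delta(y^*)<\mu-\varepsilon$ on $I\cap\supp y^*$, then $y\leq y^*+\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $H(y)_j\leq y_j+\varepsilon<2B$, so $F(y)_j-\mu\leq H(y)_j\leq y_j+\varepsilon$.

For (b) note that $y$ is finite on $\supp y^*$. If the claim fails, the maximum of $y-y^*$ on $\supp y^*$ exceeds $\varepsilon$ and is attained at some $j\in I$. By (\ref{eq:comp}) we get $\Delta(y)_j<\mu-\varepsilon$. But $H(y)_j\geq y_j-\varepsilon>0$, so $F(y)_j-\mu\geq H(y)_j\geq y_j-\varepsilon$. This is a contradiction.
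\end{proof}

For nonempty $I\subseteq[n]$ let
\[
M_I:=\min_{y\in[0,B]^n}\max_I\Delta(y)\qquad\mbox{and}\qquad M_\infty:=\inf_y\max_{\supp y}\Delta(y),
\]
where the infimum is over all $y\in([0,B]\cup\{\infty\})^n$ with nonempty support.

\begin{lemma}\label{lem:search}
Suppose that $\|F(0)\|_{\mathrm v}\leq B$. By computing $O(\ell)$ approximate fixed points as in Lemma \ref{lem:clip}, one can find $y\in\R^n$ with $\max_I\Delta(y)\leq M_I+3\varepsilon$. By computing $O(n\ell)$ of them, one can find $y\in(-\infty,\infty]^n$ with nonempty support and $\max_{\supp y}\Delta(y)\leq M_\infty+3\varepsilon$.
\end{lemma}
\begin{proof}
Write $M$ for $M_I$ or $M_\infty$, and call the corresponding maximum of $\Delta(y)$ the value of $y$. We first describe a trial at level $\mu$. It succeeds if it produces a vector of value at most $\mu+\varepsilon$, and we show that it succeeds whenever $\mu>M+\varepsilon$. For such $\mu$, let $y^*$ be a vector as in the definition of $M$ whose value is less than $\mu-\varepsilon$.

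For $M_I$ the trial computes one approximate fixed point $y$ of (\ref{eq:H}) with $\omega=0$. If $y^*$ exists, then $y\leq B+\varepsilon$ by Lemma \ref{lem:clip}(b), and the trial succeeds by Lemma \ref{lem:clip}(a).

For $M_\infty$ take $\omega=\infty$ and start with $I=[n]$. Compute an approximate fixed point $y$ and delete from $I$ all $j$ with $y_j>B+\varepsilon$. Repeat this until $I$ is empty or nothing is deleted, which takes at most $n$ rounds. In the second case the trial succeeds by Lemma \ref{lem:clip}(a). If $y^*$ exists, then Lemma \ref{lem:clip}(b) shows inductively that $I$ always contains $\supp y^*$, so the second case occurs.

We now bisect. We maintain numbers $\mu_0<\mu_1$ such that $\mu_0\leq M+\varepsilon$ and a vector of value at most $\mu_1+\varepsilon$ is known. Initially $\mu_0:=\min F(0)-B$ and $\mu_1:=\max F(0)$, and the vector is $0$. The midpoint replaces $\mu_1$ if the trial at that level succeeds, and $\mu_0$ otherwise. After $2\ell+1$ trials we have $\mu_1-\mu_0\leq\varepsilon$, so the known vector has value at most $M+3\varepsilon$.
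\end{proof}

\begin{algorithm}\label{alg:decide}
Let $F$ be topical. Perform the following steps for $\ell=1,2,4,8,\ldots$, skipping those $\ell$ for which $\|F(0)\|_{\mathrm v}>2^\ell$.
\begin{description}
\item[Step 1] Use Lemma \ref{lem:search} to compute a vector $x^+$ for $M_{[n]}$, vectors $y^i$ for $M_{[n]\setminus\{i\}}$, where $i\in[n]$, and a vector $w'$ for $M_\infty$. By duality compute the corresponding vectors $x^-$, $z^i$ and $w$.
\item[Step 2] If $x^-,x^+,y^i,z^i$ satisfy (\ref{eq:pivot}) for some $i$, halt and report that $F$ has an eigenvector.
\item[Step 3] If $\max_{\supp w'}\Delta(w')<\min_{\supp w}\Delta(w)$, halt and report that $F$ has no eigenvector.
\end{description}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:decide}]
A positive answer of Algorithm \ref{alg:decide} is correct, as the map has a pivot. A negative answer is correct, as (\ref{eq:bdry}) then gives $\lambda^-<\lambda^+$.

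Consider round $\ell$ on input $F_p$, where $p\notin Z$. Put $K:=[0,B]^n$ and suppose that $F_p$ has size at most $B$. There are two cases.

If $F_p$ has an eigenvector, with eigenvalue $\lambda$, then it has one in $K$. So Step 1 yields
\begin{align*}
\max\Delta_p(x^+)&\leq\lambda+3\varepsilon,&\max_{j\neq i}\Delta_p(y^i)_j&\leq a_i^K(p)+3\varepsilon,\\
\min\Delta_p(x^-)&\geq\lambda-3\varepsilon,&\min_{j\neq i}\Delta_p(z^i)_j&\geq b_i^K(p)-3\varepsilon.
\end{align*}
Hence the algorithm halts if
\begin{equation}\label{eq:yes}
a_i^K(p)<\lambda-6\varepsilon\quad\mbox{and}\quad b_i^K(p)>\lambda+6\varepsilon\qquad\mbox{for some }i.
\end{equation}

If $F_p$ has no eigenvector, then $\lambda^-(F_p)<\lambda^+(F_p)$ by Theorem \ref{thm:three}. The bound on the size gives $M_\infty\leq\lambda^-(F_p)$. So the left side in Step 3 is at most $\lambda^-(F_p)+3\varepsilon$, and by duality the right side is at least $\lambda^+(F_p)-3\varepsilon$. Hence the algorithm halts if
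\begin{equation}\label{eq:no}
\lambda^+(F_p)-\lambda^-(F_p)>6\varepsilon.
\end{equation}

In the first case $F_p$ has a pivot by Theorem \ref{thm:three}. For large $\ell$ the vectors $y$ and $z$ in (\ref{eq:pivot}) lie in $K$ up to additive constants, and (\ref{eq:yes}) holds. In the second case (\ref{eq:no}) holds for large $\ell$. This proves (a).

For (b) let $\ell$ be the least power of two with $2^\ell\geq\max\{R,30n\phi/\delta\}$. We discard the null set $Z$, the set $Z^K(6\varepsilon)$, and the event in Lemma \ref{lem:gap} with $\eta=6\varepsilon$. Together they have probability at most $24n\phi\varepsilon+6n\phi\varepsilon\leq\delta$. For the remaining $p$ for which $F_p$ has size at most $R$, Corollary \ref{cor:margin}(c) gives (\ref{eq:yes}) in the first case, and (\ref{eq:no}) holds in the second. So the algorithm halts by round $\ell$. Up to that point it computes $O(n\ell)$ approximate fixed points, and by Theorem \ref{thm:CLY} each takes $O(n\ell)$ evaluations. As $\ell=O(\log(R+n\phi/\delta))$, the proof is complete.
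\end{proof}

Apart from these fixed point computations, Algorithm \ref{alg:decide} uses a number of arithmetic operations that is polynomial in $n$ and $\ell$. The method of \cite{CLY} saves evaluations but not time. Any other method for approximate fixed points in the sup-norm can take its place, in particular the polynomial-time method due to OpenAI that is described by Fearnley \cite{Fe}.

\section{Proof of Theorem \ref{thm:codim}}
We need two combinatorial facts. The first, which is also used in \cite{LW}, is Sperner's theorem: an antichain of subsets of a set with $k+1$ elements has at most $s_k$ members. The second is a consequence of the generalisation of Sauer's lemma by Haussler and Long \cite{HL}. We include a short direct proof.

\begin{lemma}\label{lem:grid}
Let $d,s\geq0$ and $A\subseteq[m]^d$. Suppose that there are no $a,b\in A$, equal or not, with $a_j<b_j$ for at least $s$ indices $j$. Then
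\[
|A|\leq\sum_{t=0}^{s-1}\binom dt(m-1)^t.
\]
\end{lemma}
\begin{proof}
If $s=0$, then $A$ is empty, and the case $d=0$ is trivial. For $d,s\geq1$ we use induction on $d$. From each line in direction $d$ that meets $A$, remove the highest point of $A$. The removed points project injectively to a subset of $[m]^{d-1}$ that satisfies the hypothesis with $s$. The remaining points lie in $m-1$ layers, according to their last coordinate. Each layer satisfies the hypothesis with $s-1$. Indeed, if $a,b$ are in the same layer and $a_j<b_j$ for $s-1$ indices, then replacing $b$ by the point removed from its line gives one more index. The bound now follows from Pascal's rule.
\end{proof}

Let $W:=\{p\in\R^n\colon c(F_p)<\infty\}$. By Theorem \ref{thm:LLN} this set is open, because finitely many strict inequalities survive a small change of $p$. Adding a constant to $p$ does not change $c(F_p)$, so we can concentrate on
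\[
W_0:=\{p\in W\colon\rho(p)=0\}.
\]
The {\em type} of $p\in W_0$ is the pair of families
\begin{align*}
\mathcal L(p)&:=\{J\subseteq[n]\colon\Delta_p(y)<0\mbox{ on $J$ for some }y\in\R^n\},\\
\mathcal U(p)&:=\{J\subseteq[n]\colon\Delta_p(z)>0\mbox{ on $J$ for some }z\in\R^n\}.
\end{align*}
There are finitely many types. Let $S\subset[n]$ and $T:=S^c$. We say that $S$ {\em controls} $p$ if for each $P\subseteq S$ we have $P\cup T\in\mathcal L(p)$ or $P^c\in\mathcal U(p)$.

\begin{lemma}\label{lem:control}
If $p\in W_0$ is controlled by a set $S$ with $k$ elements, then $c(F_p)\leq s_k+1$.
\end{lemma}
\begin{proof}
The family $\mathcal P:=\{P\subseteq S\colon P\cup T\in\mathcal L(p)\}$ is closed under taking subsets. For each maximal $P\in\mathcal P$ choose $y^P$ with $\Delta_p(y^P)<0$ on $P\cup T$. For each minimal subset $Q$ of $S$ that is not in $\mathcal P$ choose $z^Q$ with $\Delta_p(z^Q)>0$ on $Q^c$. Let $X$ consist of these vectors and an eigenvector $u$ of $F_p$, so that $\Delta_p(u)=0$.

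Let $J$ be a nonempty proper subset of $[n]$. If $J\cap S\in\mathcal P$, then $J\subseteq P\cup T$ for one of the maximal sets $P$, and the pair $y^P,u$ satisfies (\ref{eq:two}) for $F_p$. Otherwise $J$ contains one of the minimal sets $Q$, and the pair $u,z^Q$ does. By Lemma \ref{lem:splice}, $X$ is a certificate.

To count its elements, adjoin a new point $*$ to $S$. No $Q$ is contained in a $P$, since $Q\notin\mathcal P$. Hence the sets $P\cup\{*\}$ and the sets $Q$ together form an antichain of subsets of $S\cup\{*\}$. By Sperner's theorem $|X|\leq s_k+1$.
\end{proof}

The next lemma is the key step. It produces a controlling set from two nearby points of the same type.

\begin{lemma}\label{lem:types}
Let $O\subseteq W$ be an open axis-parallel cube, and let $p,p'\in O\cap W_0$ have the same type. If $T\neq\emptyset$ and $p_j<p'_j$ for all $j\in T$, then $S:=T^c$ controls $p$.
\end{lemma}
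\begin{proof}
Let $P\subseteq S$. Choose $q\in O$ with $p_j<q_j<p'_j$ for $j\in T$, with $q_j>p_j$ for $j\in P$, and with $q_j<p'_j$ for $j\in S\setminus P$. As $q\in W$, there are $x\in\R^n$ and $\mu\in\R$ with $\Delta_q(x)=\mu\one$. If $\mu\leq0$, then $\Delta_p(x)=\mu\one+p-q$ is negative on $P\cup T$, so $P\cup T\in\mathcal L(p)$. If $\mu>0$, then $\Delta_{p'}(x)=\mu\one+p'-q$ is positive on $P^c$, so $P^c\in\mathcal U(p')=\mathcal U(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:codim}]
Write $W$ as a countable union of open axis-parallel cubes. Fix one such cube $O$ and one type. Let $A$ be the set of $p\in O\cap W_0$ of this type with $c(F_p)>s_k+1$. By Lemmas \ref{lem:control} and \ref{lem:types}, no point of $A$ is strictly larger than another in $n-k$ coordinates.

Divide $O$ into $m^n$ disjoint cells of equal side length, indexed by $[m]^n$. The indices of the cells that meet $A$ satisfy the hypothesis of Lemma \ref{lem:grid} with $s=n-k$. So at most $2^nm^{n-k-1}$ cells meet $A$. For each $t>0$ it follows that $A+[-t,t]\one$ is covered by at most $Cm^{n-k}$ sets of diameter at most $C/m$, where $C$ does not depend on $m$. Hence $A+[-t,t]\one$ has finite $\mathcal H^{n-k}$-measure. The set in the theorem is a countable union of sets of this form, which proves the first assertion.

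For the second, let $r:=\lceil(k+1)/2\rceil$, so that $1\leq r\leq k$, and put $T:=\{k+1,\ldots,n\}\neq\emptyset$. Let $F(x):=\psi(x)\one$, where $\psi(x)$ is the $r$-th largest of $x_1,\ldots,x_k$. Then $\E(F_p)=p+\R\one$, so $c(F_p)<\infty$ for all $p$. Suppose that $p_1=\cdots=p_k$, which defines a subspace of dimension $n-k+1$. After adding a constant we may assume that these coordinates are $0$. Then $\Delta_p(x)_j=\psi(x)-x_j$ for $j\in[k]$. So on $[k]$ the vector $\Delta_p(x)$ has at most $r-1$ negative and at most $k-r$ positive coordinates.

Let $X$ be a certificate for $F_p$. If $P\subseteq[k]$ has $r-1$ elements and $J=P\cup T$, then $\min_{J^c}\Delta_p(x)\leq0$ for all $x$. By Lemma \ref{lem:converse} there is $y^P\in X$ with $\Delta_p(y^P)<0$ on $P\cup T$. Similarly, if $Q\subseteq[k]$ has $r$ elements, then $\max_Q\Delta_p(x)\geq0$ for all $x$, so there is $z^Q\in X$ with $\Delta_p(z^Q)>0$ on $Q^c$.

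The negative coordinates of $\Delta_p(y^P)$ in $[k]$ are exactly those in $P$, and the positive coordinates of $\Delta_p(z^Q)$ in $[k]$ are exactly those outside $Q$. Moreover, $\Delta_p(y^P)$ and $\Delta_p(z^Q)$ have opposite signs on $T$. So all these vectors are distinct, and
\[
|X|\geq\binom k{r-1}+\binom kr=s_k.\qedhere
\]
\end{proof}

\end{document}
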